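# Filtered Discrete Langevin Algorithms with Optimal Score Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete Langevin algorithms sample on the hypercube $\{-1,1\}^d$ using only a score function. When the score has Lipschitz constant $\beta_2\le 1/(4d)$, Gissler, Saremi and Bach proved contraction and an error of order $dh$ at step-size $h$. This gives accuracy $\varepsilon$ after $O((d/\varepsilon)\log(d/\varepsilon))$ score evaluations. We add a rejection step that is computed from scores alone. For every fixed $d\beta_2<1$, the error drops to $de^{-\Omega(1/h)}$, and a multilevel version reaches accuracy $\varepsilon$ with $O(\log(d/\varepsilon))$ evaluations on average. We also show that every score-based algorithm needs $\Omega(\log d)$ evaluations, and exponentially many when $d\beta_2>1$.

## 1 Introduction

A discrete distribution that has been learned from data is often accessible only through its score, and the cost of sampling is then the number of score evaluations. The discrete unadjusted Langevin algorithm (DULA) of Zhang et al. (2022) and the proximal sampler of Bach and Saremi (2025) try to move many coordinates with each evaluation. Gissler et al. (2026) adjusted their scores so that the error vanishes with the step-size. Their bound for DULA, however, holds for step-sizes at which at most one coordinate moves per iteration on average, and the resulting cost is polynomial in the dimension and in the accuracy.

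Faster parallel samplers are known under stronger forms of access. Liu and Yin (2022) simulate Glauber dynamics in polylogarithmically many rounds under a Dobrushin-type condition, but each coordinate is evaluated at its own point. Lee (2023) and Anari et al. (2026) implement block updates by rejection sampling, using the energy of an Ising or $p$-spin model. For high-temperature Ising models whose interaction matrix has bounded Frobenius norm, Lee's parallel time is polylogarithmic.

On $\mathbb R^d$, Chen et al. (2026) obtain high accuracy from gradients alone, and OpenAI (2026) places the query complexity of well-conditioned log-concave sampling between $\Omega(\log d)$ and $d^{o(1)}$. These methods query gradients at arbitrary real points. We ask:

> *Under the regularity assumption used for discrete Langevin algorithms, how many score evaluations does one sample require?*

**Contributions.** Let $\kappa=d\beta_2$, where $\beta_2$ is the Lipschitz constant of the score. Gissler et al. (2026) analyze DULA for $\kappa\le1/4$. Section 2 recalls their result and introduces the block Gibbs kernel that we approximate.

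In Section 3.1, we add a score-based filter to the Langevin proposal. For all $\kappa<1$, the new kernel contracts at step-sizes up to order $1/\log d$, and its approximation error is exponentially small in $1/h$ (Theorem 2).

Section 3.2 contains the main result (Theorem 3). For all $\kappa<1$, a multilevel sampler has total variation error $\varepsilon$ and uses on average at most
$$\frac{\log d}{2\log(1/\kappa)}+C_\kappa\log\frac2\varepsilon$$
score evaluations. It never evaluates the density, and it needs no bound on the size of the score or on the order of the interactions.

In Section 4, we prove lower bounds for arbitrary score-based algorithms. The order $\log d$ is optimal, and so is its constant in the limit $\kappa,\varepsilon\to0$ (Theorem 4). For $\kappa>1$ the cost is $e^{\Omega(d)}$ (Theorem 5), and exact sampling costs $\Omega(\sqrt d)$ (Theorem 6).

## 2 Score regularity and convergence of block Gibbs sampling

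Let $p$ be a positive distribution on $\mathcal X=\{-1,1\}^d$. We write $\ell$ for the Hamming distance and $\mathcal W$ for the associated Wasserstein distance, so that $\mathrm{TV}\le\mathcal W\le d\,\mathrm{TV}$. The Euclidean norm is $\|\cdot\|$, the sigmoid is $\sigma$, and $\nu_\theta(x)=\prod_i\sigma(2x_i\theta_i)\propto e^{\theta^\top x}$ is the product distribution with field $\theta$.

For a function $g$ on a hypercube, set $\delta g(x)_i=\frac12\big(g(1,x_{-i})-g(-1,x_{-i})\big)$. The Glauber score is $s=\delta\log p$. We assume, for a known $\kappa>0$, that
$$\|s(x)-s(y)\|_\infty\le\beta_2\|x-y\|_1=2\beta_2\,\ell(x,y),\qquad \beta_2=\kappa/d. \tag{1}$$
One *evaluation* returns the vector $s(x)$ at a chosen $x\in\mathcal X$.

Gissler et al. (2026) run DULA with the Gibbs score $x_i\log(1+e^{2x_is_i(x)})$, which carries the same information as $s(x)$. With step-size $h=e^{-2/\eta}\le1/d$ and $\kappa\le1/4$, their Theorems 3 and 4 state that
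$$\mathcal W\big(t_{\rm DULA}(\cdot|x),t_{\rm DULA}(\cdot|y)\big)\le\Big(1-\frac h4\Big)\ell(x,y),\qquad \mathcal W(\hat p_{\rm DULA},p)\le\frac{4dh}{1+h}, \tag{2}$$
where $\hat p_{\rm DULA}$ is the invariant distribution. We read their $\beta_2$ as in (1), which is their Eq. (2); for the Gibbs score itself, this constant is never below $\log2$.

They also state a contraction factor $1-\frac12\sqrt h$ for the proximal sampler. For uniform $p$ the exact factor is $\tanh^2(1/\eta)\ge1-4h$, which is larger when $h<1/64$. We therefore use (2) as the baseline.

For $h\in(0,1]$, let $k=\lceil hd\rceil$. The damped block Gibbs kernel $t_{\rm BG}$ stays put with probability $1-hd/k$. Otherwise it picks a uniform set $S$ of $k$ coordinates and resamples them from $p(\cdot|x_{-S})$. It leaves $p$ invariant, and for $h\le1/d$ it is damped Gibbs sampling. The next bound follows from the comparison method of Dobrushin (1970); see Appendix A.

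**Theorem 1 (Contraction of block Gibbs sampling).** *If $\kappa<1$ and $h\in(0,1]$, then for all $x,y\in\mathcal X$,*
$$\mathcal W\big(t_{\rm BG}(\cdot|x),t_{\rm BG}(\cdot|y)\big)\le\big(1-h(1-\kappa)\big)\ell(x,y).$$

## 3 Convergence of filtered samplers

### 3.1 Contraction and approximation error of DFLA

A *crossover* of two vertices $y,y'$ is drawn as follows. Pick $\tau$ uniformly in $[0,1]$, put each coordinate in a *mask* $A$ independently with probability $\tau$, and set $Z=(y_A,y'_{A^c})$. For any function $g$,
$$\mathbb E\big[\delta g(Z)^\top(y-y')\big]=g(y)-g(y'). \tag{3}$$
Indeed, $\mathbb E[\delta g(Z)\mid\tau]$ is the gradient of the multilinear extension of $g$ at $\tau y+(1-\tau)y'$, and (3) follows by integrating in $\tau$ (Owen, 1972). One evaluation thus gives an unbiased estimate of a log-density ratio.

We turn such estimates into a rejection step with the Poisson filter used by Chen et al. (2026). Let $[z]$ denote $z$ clipped to $[-1,1]$. If $\Delta_1,\Delta_2,\dots$ are i.i.d. and $J\sim\mathrm{Poisson}(2)$ is independent of them, then
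$$\mathbb E\prod_{j=1}^J\frac{1+[\Delta_j]}2=\exp\big(\mathbb E([\Delta_1])-1\big)\in[e^{-2},1]. \tag{4}$$

Assume $h\kappa\le1/4$. Put $\gamma=k\beta_2$, and let $n$ be the least nonnegative integer with $\gamma^n\sqrt k\le1$. The *discrete filtered Langevin algorithm* (DFLA) stays put or chooses $S$ exactly as $t_{\rm BG}$ does. Write $s_S(y)$ for the $S$-components of $s(y,x_{-S})$. The block is updated as follows.

1. Set $\theta^{(0)}=s_S(x_S)$. For $0\le j<n$, draw $Z\sim\nu_{\theta^{(j)}}$ and set $\theta^{(j+1)}=s_S(Z)$. Let $\theta=\theta^{(n)}$.
2. Draw $Y\sim\nu_\theta$ and $J\sim\mathrm{Poisson}(2)$. Independently for each $j\le J$, draw $Y'\sim\nu_\theta$ and a crossover $Z$ of $Y,Y'$, and set $\Delta_j=(s_S(Z)-\theta)^\top(Y-Y')$.
3. With probability $\prod_{j\le J}(1+[\Delta_j])/2$, replace $x_S$ by $Y$. Otherwise return to step 2.

Step 1 is a randomized version of the fixed-point centering of proposals in Lee (2023). The following theorem is proved in Appendix B.

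**Theorem 2.** *Let $h\in(0,1]$ with $h\kappa\le1/4$. Set $\rho_h=0$ if $4\beta_2k^2\le1$, and $\rho_h=11\exp(-1/(100h\kappa))$ otherwise. An iteration of DFLA uses at most $n+16$ evaluations on average, and for every $x$,*
$$\mathrm{TV}\big(t_{\rm DFLA}(\cdot|x),t_{\rm BG}(\cdot|x)\big)\le\rho_h.$$
*If moreover $\kappa<1$, then*
$$\mathcal W\big(t_{\rm DFLA}(\cdot|x),t_{\rm DFLA}(\cdot|y)\big)\le\big(1-h(1-\kappa-2d\rho_h)\big)\ell(x,y),\qquad \mathcal W(\hat p_{\rm DFLA},p)\le\frac{d\rho_h}{1-\kappa}.$$

To compare with (2), take $\kappa\le1/4$. The error of DFLA is zero as long as $k\le\sqrt d$. At $h=d^{-1/3}$, it is $e^{-\Omega(d^{1/3})}$, with at most 17 evaluations per iteration on average. Taking $1/h$ of order $\log(d/\varepsilon)$ gives Wasserstein error $\varepsilon$ with $O(\log^3(d/\varepsilon))$ evaluations. We now remove two of these logarithms.

### 3.2 Convergence of a multilevel sampler

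Let $\kappa<1$. We run unadjusted sweeps with geometrically decreasing step-sizes and correct the whole path at its end. As in annealed importance sampling (Neal, 2001), the correction compares a path with its reversal. The parameters are $M=\lceil C_2/\varepsilon\rceil$, $L=\lceil C_3\log M\rceil$ and $b_0\in(0,1/2)$, where $C_2,C_3,b_0$ depend only on $\kappa$.

**Centering.** Let $n_0=\lceil\log(dL)/(2\log(1/\kappa))\rceil$ and $\theta^{(n_0)}=s(\mathbf 1)$. For $j=n_0-1,\dots,0$, let $\theta^{(j)}$ be the average of $s$ over $\lceil L\kappa^j\rceil$ independent draws from $\nu_{\theta^{(j+1)}}$. Put $\theta=\theta^{(0)}$ and $\nu=\nu_\theta$, and write
$$p\propto\nu e^{R},\qquad \mathbb E_\nu R=0,\qquad a=\delta R=s-\theta .$$
The algorithm evaluates $a$, but never $R$.

**Sweeps.** For $K\ge1$, split the coordinates into $\min(K,d)$ consecutive blocks whose sizes differ by at most one. Bracketed subscripts refer to blocks. Given $x,y\in\mathcal X$ and a value $v$ of block $j$, set
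$$a^j(v)=a_{[j]}\big(y_{[<j]},v,x_{[>j]}\big).$$
A *sweep* from $x$ first draws $w\sim\nu$. Then, for increasing $j$, it sets $u_{[j]}=a^j(w_{[j]})$ and draws $y_{[j]}$ from the product distribution with field $\theta_{[j]}+u_{[j]}$.

The *reverse sweep* from $y$ draws $w\sim\nu$, and then draws $x_{[j]}$ for decreasing $j$ with the same formula for the field. In both directions, $u$ is the same function of $(x,y,w)$, and
$$\nu(y)\,\nu(w)\,\nu_{\theta+u}(x)=\nu(x)\,\nu(w)\,\nu_{\theta+u}(y)\,e^{u^\top(x-y)}. \tag{5}$$

**Paths.** Let $N$ be the least integer with $\kappa^NL\le1$, and let $K_n=\lceil L\kappa^{n/2}\rceil$ for $0\le n<N$. A *coarsening path* starts from a given $x^0$ and obtains $x^{n+1}$ from $x^n$ by a sweep with parameter $K_n$. A *refining path* starts from $x^N\sim\nu$ and applies the reverse sweeps down to $x^0$. Either path costs at most $2L/(1-\sqrt\kappa)$ evaluations, and we record
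$$U=\sum_{n<N}(u^n)^\top(x^n-x^{n+1}).$$
Let $\mathbb E_x$ be the expectation over a coarsening path from $x$. By (5), for every function $F$,
$$\mathbb E_{\rm refining}F(x^0,U)=\sum_x\nu(x)\,\mathbb E_x\big[e^UF(x,U)\big]. \tag{6}$$

**Differences of $R$.** Take $K=L$ and $w\sim\nu$. Using independent masks, let $Z_j$ be a crossover of $x_{[j]},w_{[j]}$, and $Z'_j$ a crossover of $y_{[j]},w_{[j]}$. By (3) and telescoping,
$$\hat D(x,y)=\sum_j\Big(a^j(Z_j)^\top(x_{[j]}-w_{[j]})-a^j(Z'_j)^\top(y_{[j]}-w_{[j]})\Big) \tag{7}$$
is an unbiased estimate of $R(x)-R(y)$, costing at most $2L$ evaluations. Since only differences are estimated, we target the pair distribution proportional to $\nu(x)\nu(y)e^{R(x)-R(y)}$. Its first marginal is $p$.

One *trial* consists of four steps.

1. Run independent refining paths for $R$ and for $-R$. Let $x,y$ be their endpoints and $V$ the sum of their values of $U$.
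2. Draw a copy $D_0$ of $\hat D(x,y)$, and continue with probability $\min(1,e^{D_0-V})$.
3. Let $b=\mathbb E\min(1,e^{V'-D_0})$, where $D_0$ is fixed and $V'$ is defined like $V$ from fresh coarsening paths started at $x$ and $y$. Continue with probability $b_0/b$, using the procedure below.
4. Draw $J\sim\mathrm{Poisson}(2)$ and fresh copies $D_1,\dots,D_J$ of $\hat D(x,y)$. Output $x$ with probability $\prod_{j\le J}(1+[D_j-D_0])/2$.

In step 3, a coin of bias $b$ costs two paths. We use Theorem 1 of Huber (2016): for known $A>1$ and $\epsilon\in(0,1)$, a coin of unknown bias $z\le(1-\epsilon)/A$ can be turned into a coin of bias $Az$ with at most $9.5A/\epsilon$ flips on average.

Following Lee et al. (2014), draw $m\ge0$ with probability $b_0(1-b_0)^m$, and require $m$ coins of bias $(1-b)/(1-b_0)$ to succeed. These coins are produced with $A=1/(1-b_0)$ and $\epsilon=b_0$. If $b\ge2b_0$, the procedure succeeds with probability $b_0/b$ and uses at most $9.5/b_0^2$ flips on average. Whatever the value of $b$, we reject if it asks for more than $M$ flips.

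The sampler performs the centering once and repeats trials until one succeeds. After $M$ failures it outputs $\mathbf 1$.

**Theorem 3.** *For every $\kappa\in(0,1)$ there are constants $C_2,C_3,b_0,C_\kappa$ with the following property. For every $d$, every $\varepsilon\in(0,1)$ and every $p$ satisfying (1), the output of the multilevel sampler is within total variation $\varepsilon$ of $p$, and the expected number of evaluations is at most*
$$\frac{\log d}{2\log(1/\kappa)}+C_\kappa\log\frac2\varepsilon .$$
*In particular, Wasserstein error $\varepsilon$ costs $O_\kappa(\log(2d/\varepsilon))$ evaluations.*

The proof is in Appendix C. Its main step shows that $U$ is within a constant of $R(x)$ on average, for all $x$ outside a set of $\nu$-measure $e^{-L}$. Step 3 of the trial then removes the remaining constant-factor error. The term $\log d$ comes only from the centering, so it is paid once when several samples are needed.

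## 4 Limits of score-based sampling

Consider randomized algorithms that choose their evaluations adaptively and may do unlimited computation. Let $Q(d,\kappa,\varepsilon)$ be the least worst-case expected number of evaluations among those with total variation error at most $\varepsilon$ on every target satisfying (1). The proofs for this section are in Appendix D. The first two use the classical devices of nested intervals and a hidden direction (see Nemirovski and Yudin, 1983).

**Theorem 4.** *For $\kappa,\varepsilon\in(0,1)$ and every integer $B\ge2$,*
$$\liminf_{d\to\infty}\frac{Q(d,\kappa,\varepsilon)}{\log d}\ge\frac{(1-\varepsilon)(1-1/B)}{2\log(11B/\kappa)}.$$
*The same bound, without the factor $1-\varepsilon$, holds for algorithms with Wasserstein error at most $\sqrt d$.*

With Theorem 3, this gives $Q(d,\kappa,\varepsilon)=\Theta(\log d)$ for fixed $\kappa<1$ and $d^{-O(1)}\le\varepsilon\le1/2$. The same order holds for Wasserstein errors between $d^{-O(1)}$ and $\sqrt d$. Taking $B$ of order $\log(1/\kappa)$ shows that the ratio of the two leading constants tends to one as $\kappa,\varepsilon\to0$.

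The range of $\kappa$ cannot be extended past one.

**Theorem 5.** *For every $\kappa>1$ there is $c>0$ such that the following holds as $d\to\infty$. An algorithm that uses at most $e^{cd}$ evaluations on average on each target satisfying (1) has, on one of them, total variation error $1-o(1)$ and Wasserstein error at least $cd$.*

Finally, logarithmic cost is incompatible with zero error.

**Theorem 6.** *For $\kappa\in(0,1]$, we have $Q(d,\kappa,0)\ge0.4\lfloor\sqrt{\kappa d}/4\rfloor$.*

## 5 Conclusion

A filter computed from scores replaces the first-order error of discrete Langevin algorithms by an exponentially small one. At polynomial accuracy, the score complexity of sampling is $\Theta(\log d)$ when $d\beta_2<1$ and exponential when $d\beta_2>1$. Our bounds concern exact scores and expected costs, and the constant $C_\kappa$ is large and has not been optimized. The critical case $d\beta_2=1$, the optimal cost for superpolynomially small errors, and the effect of score estimation errors are left open.

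## A Proof of Theorem 1

Call $a:\{-1,1\}^k\to\mathbb R^k$ *$\beta$-regular* if $a_i(x)$ does not depend on $x_i$ and $\|a(x)-a(y)\|_\infty\le2\beta\ell(x,y)$. The scores of $p$ and of its conditional distributions are $\beta_2$-regular.

Let $\pi,\pi'$ be positive distributions on $\{-1,1\}^k$ with scores $a,a'$, where $a$ is $\beta$-regular and $k\beta<1$. Run their Gibbs samplers with the same sites and the same uniform variables. A stationary pair $(X,X')$ of the coupled chain has marginals $\pi,\pi'$, and
$$\mathbb P(X_i\ne X'_i)=\mathbb E\big|\sigma(2a_i(X))-\sigma(2a'_i(X'))\big|\le\beta\,\mathbb E\ell(X,X')+\tfrac12\mathbb E_{\pi'}|a_i-a'_i|.$$
Summing over $i$ gives
$$\mathcal W(\pi,\pi')\le\frac{\mathbb E_{\pi'}\|a-a'\|_1}{2(1-k\beta)}. \tag{8}$$

Now let $x,y$ differ only at $j$, and update the same block $S$ in both. If $j\in S$, the chains coalesce. Otherwise the two conditional scores differ by at most $2\beta_2$ in each coordinate, so (8) couples the new blocks at mean distance at most $\gamma/(1-\gamma)$, where $\gamma=\kappa k/d$. The mean distance after an update is therefore at most
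$$\frac{1-k/d}{1-\kappa k/d}\le1-\frac kd(1-\kappa).$$
An update occurs with probability $hd/k$, which proves the theorem for neighbors. The triangle inequality extends it to all pairs. ∎

## B Proofs for Section 3.1

### B.1 Exponential moments of the crossover estimate

Let $Z\sim\nu_\theta$ on $\{-1,1\}^k$, with mean $m=\tanh\theta$. Since $(\log\cosh)''\le1$, every $u\in\mathbb R^k$ satisfies
$$\log\frac{\nu_{\theta+u}(x)}{\nu_\theta(x)}\ge u^\top(x-m)-\frac{\|u\|^2}2,\qquad \mathbb Ee^{u^\top(Z-m)}\le e^{\|u\|^2/2},\qquad \mathrm{KL}(\nu_{\theta+u}\|\nu_\theta)\le\frac{\|u\|^2}2. \tag{9}$$

We use the Orlicz norm $\|X\|_\psi=\inf\{c>0:\mathbb Ee^{\|X\|^2/c^2}\le2\}$. Let $a$ be $\beta$-regular, $\gamma=k\beta$ and $\zeta=a(Z)-\mathbb Ea(Z)$. By the bounded differences inequality, each $\zeta_i$ is sub-Gaussian with variance proxy $k\beta^2$. Hence
$$\mathbb E\exp\frac{t\zeta_i^2}{2k\beta^2}\le(1-t)^{-1/2}\quad(0<t<1),\qquad\|\zeta\|_\psi\le2\gamma. \tag{10}$$
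The second bound follows from the first with $t=1/2$ and Jensen's inequality over $i$. In the same way, an average of $N'$ independent copies of $\zeta$ has norm at most $2\gamma/\sqrt{N'}$.

The map $T(\theta)=\mathbb E_{\nu_\theta}a$ is $\gamma$-Lipschitz for $\|\cdot\|$, because a coordinatewise coupling gives $|T_i(\theta)-T_i(\theta')|\le\beta\|\theta-\theta'\|_1$.

The next lemma bounds an exponential moment by the expected number of fixed points of a random map. This device is due to Nguyen-Cung and Nguyen (2026); we prove the version we need.

**Lemma 1.** *Let $a$ be $\beta$-regular, $\gamma=k\beta$, and let $Y,Y'\sim\nu_\theta$ be independent. For a fixed mask $A$, set $Z=(Y_A,Y'_{A^c})$ and $\Delta=a(Z)^\top(Y-Y')$. Then $\mathbb E\Delta=0$ and*
$$\mathbb Ee^{\lambda\Delta}\le\big(2\,\mathbb Ee^{3\lambda^2\|a(Y)\|^2}\big)^{1/2}\qquad\text{for }|\lambda|\le\frac1{50\gamma}.$$

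*Proof.* Let $\bar Z=(Y'_A,Y_{A^c})$, and let $\epsilon_i=1$ on $A$ and $\epsilon_i=-1$ off $A$. Then $Z,\bar Z$ are independent with law $\nu_\theta$, and $\Delta=\sum_i\epsilon_ia_i(Z)(Z_i-\bar Z_i)$. This has mean zero because $a_i$ does not depend on $Z_i$.

Set $u_i(x)=2\lambda\epsilon_ia_i(x)$, and take independent uniform variables $\omega_i$ on $[0,1]$. Call $x$ *fixed* if, for every $i$,
$$x_i=1\iff\omega_i\le\sigma(2\theta_i+2u_i(x)).$$
This event has probability $\nu_{\theta+u(x)}(x)$, and the $\omega_i$ remain independent conditionally on it.

Let $y$ be at distance $j\ge1$ from $x$. At a coordinate where $y_i\ne x_i$, the conditional probability that $y$ meets its requirement is
$$\left(1-\frac{\sigma(2x_i(\theta_i+u_i(y)))}{\sigma(2x_i(\theta_i+u_i(x)))}\right)_+\le2|u_i(x)-u_i(y)|\le8|\lambda|\beta j,$$
since $\log\sigma$ is 1-Lipschitz. This probability is zero when $j=1$. Given that $x$ is fixed, another fixed point thus exists with probability at most
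$$\sum_{j\ge2}\binom kj(8|\lambda|\beta j)^j\le\sum_{j\ge2}(8e|\lambda|\gamma)^j\le\frac12 .$$
The events "$x$ is the only fixed point" are disjoint, so $\sum_x\nu_{\theta+u(x)}(x)\le2$. By (9),
$$\mathbb E\exp\big(u(Z)^\top(Z-m)-\tfrac12\|u(Z)\|^2\big)\le2.$$

Integrating out $\bar Z$ with (9) gives
$$\mathbb E(e^{\lambda\Delta}\mid Z)\le\exp\Big(\tfrac12\big(u(Z)^\top(Z-m)-\tfrac12\|u(Z)\|^2\big)\Big)\exp\Big(\tfrac38\|u(Z)\|^2\Big).$$
The Cauchy–Schwarz inequality and $\|u\|^2=4\lambda^2\|a\|^2$ conclude the proof. ∎

By averaging, the lemma also holds for an independent random mask. It implies
$$\|a(Y)\|_\psi\le28\gamma\quad\Longrightarrow\quad\mathbb Ee^{|\Delta|/(50\gamma)}\le4. \tag{11}$$
By concavity of the square root, (11) remains true when $\theta$ and $a$ are themselves random, with both sides computed under the joint law.

### B.2 Proof of Theorem 2

Step 1 costs $n+1$ evaluations. By (4) and Wald's identity, the other steps cost at most $2e^2<15$ on average.

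Fix $S$ and $x_{-S}$. If $k=1$, then $s_S$ is constant and the update is exact. Assume $k\ge2$, so that $k\le2hd$ and $\gamma\le2h\kappa\le1/2$.

Continue step 1 for one more iteration, and write $\theta^{(j+1)}=T(\theta^{(j)})+\zeta^{(j)}$ with $T(\theta)=\mathbb E_{\nu_\theta}s_S$. The numbers $z_j=\|\theta^{(j+1)}-\theta^{(j)}\|_\psi$ satisfy $z_0\le3\gamma\sqrt k$ by (1), and $z_j\le\gamma z_{j-1}+4\gamma$ by (10). Hence $z_n\le11\gamma$. Since $s_S(Y)-\theta$ has the law of $\theta^{(n+1)}-\theta^{(n)}$, (11) gives
$$\mathbb Ee^{\lambda|\Delta_1|}\le4,\qquad\lambda=\frac1{50\gamma}.$$

Given $\theta$, write $p(\cdot|x_{-S})\propto\nu_\theta e^R$ with $\mathbb E_{\nu_\theta}R=0$. By (3), $R(Y)=\mathbb E(\Delta_1\mid\theta,Y)$. By (4), the accepted block has law proportional to $\nu_\theta e^{\bar R}$, where $\bar R(Y)=\mathbb E([\Delta_1]\mid\theta,Y)\le1$. Jensen's inequality gives $\mathbb E_{\nu_\theta}e^R\ge1$ and
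$$|e^R-e^{\bar R}|\le e\big(e^{|R-\bar R|}-1\big)\le\mathbb E\big(e^{|\Delta_1|}\mathbf 1\{|\Delta_1|>1\}\mid\theta,Y\big).$$

The normalizations of two finite measures $\mu,\mu'$ are within total variation $\|\mu-\mu'\|_1/\|\mu\|_1$. After averaging over $\theta$, the total variation error of the block update is therefore at most $4e^{1-\lambda}$ if $\lambda\ge1$. This bound is trivial if $\lambda<1$, and it is at most $11e^{-1/(100h\kappa)}$. Also $|\Delta_1|\le4\beta_2k^2$ always holds, so the error is zero when $4\beta_2k^2\le1$. This proves the first claim, and gives
$$\mathcal W\big(t_{\rm DFLA}(\cdot|x),t_{\rm BG}(\cdot|x)\big)\le\frac{hd}k\cdot k\rho_h=hd\rho_h.$$

The contraction bound follows from Theorem 1 and the triangle inequality. The kernel reaches every neighbor with positive probability, so its invariant distribution is unique, and
$$\mathcal W(\hat p_{\rm DFLA},p)\le hd\rho_h+\big(1-h(1-\kappa)\big)\mathcal W(\hat p_{\rm DFLA},p).$$
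Rearranging gives the error bound. ∎

## C Proofs for Section 3.2

Here $c,C$ denote positive constants that depend only on $\kappa<1$. In particular they do not depend on $L,M,C_2,C_3$. Fix $\nu=\nu_\theta$. Call a function $R$ *$\kappa$-admissible* if $\mathbb E_\nu R=0$, the map $a=\delta R$ is $(\kappa/d)$-regular, and $r=\mathbb E_\nu a$ satisfies $\|r\|\le2$.

### C.1 Error of one sweep

The proof below splits the error into a forward and a backward martingale, in the manner of Lyons and Zheng (1988).

**Lemma 2.** *Let $R$ be $\kappa$-admissible, and let $x,y,w\sim\nu$ be independent. With block parameter $K$, let $\Gamma$ be either $R(x)-R(y)-\hat D(x,y)$ or $R(x)-R(y)-u^\top(x-y)$. Then $\mathbb Ee^{\lambda\Gamma}\le e^{C\lambda^2/K}$ for $|\lambda|\le cK$.*

*Proof.* Condition on the masks in (7). The second choice of $\Gamma$ is the case where all masks are empty. If $K\ge d$, the blocks are singletons and $\Gamma=0$. Otherwise each block has size $k\le2d/K$, so $\gamma=k\kappa/d\le2/K$.

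Write $R^j(v)=R(y_{[<j]},v,x_{[>j]})$. Telescoping gives $\Gamma=\sum_j\xi_j-\sum_j\xi'_j$, where
$$\xi_j=R^j(x_{[j]})-R^j(w_{[j]})-a^j(Z_j)^\top(x_{[j]}-w_{[j]}),$$
and $\xi'_j$ is defined in the same way with $y_{[j]},Z'_j$ in place of $x_{[j]},Z_j$.

Fix $y_{[<j]}$ and $x_{[>j]}$, and put $\tilde a=a^j-\mathbb E_\nu a^j$. By (3),
$$\xi_j=\mathbb E(\Delta\mid x_{[j]},w_{[j]})-\Delta'.$$
Here $\Delta$ and $\Delta'$ are the variables of Lemma 1 for $\tilde a$ and the pair $(x_{[j]},w_{[j]})$, with a random crossover mask and with the mask of $Z_j$ respectively. Thus $\xi_j$ is centered. By (10), (11), Jensen and Cauchy–Schwarz, $\mathbb Ee^{K|\xi_j|/200}\le4$. Expanding the exponential gives
$$\mathbb Ee^{\lambda\xi_j}\le1+4(200\lambda/K)^2\qquad\text{for }|\lambda|\le K/200.$$

The variable $\xi_j$ is a function of $(y,x_{[\ge j]},w_{[\ge j]})$, and the last bound holds conditionally on $(y,x_{[>j]},w_{[>j]})$. Successive conditioning gives $\mathbb Ee^{\lambda\sum_j\xi_j}\le e^{C\lambda^2/K}$. The same argument applies to $\xi'_j$, which is a function of $(x,y_{[\le j]},w_{[\le j]})$, with the blocks taken in the opposite order. Cauchy–Schwarz combines the two sums. ∎

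### C.2 Error of a path

**Lemma 3.** *There is $C_1=C_1(\kappa)$ such that, for every $\kappa$-admissible $R$ and every $L\ge2$,*
$$\nu\big\{x:\ \mathbb E_x|R(x)-U|>C_1\big\}\le e^{-L}.$$
*Moreover $\mathbb E_\nu e^R\le e^{C_1}$.*

*Proof.* Take any set $A$ with $\nu(A)\ge e^{-L}$, and run a coarsening path from $x^0\sim\nu(\cdot|A)$. We show that $\mathbb E|R(x^0)-U|\le C_1$. The first claim follows, since otherwise the exceptional set itself would be a counterexample.

We use the entropy inequality
$$\mathbb E_\mu F\le\mathrm{KL}(\mu\|\pi)+\log\mathbb E_\pi e^F. \tag{12}$$
Write $H(z)$ for the divergence of the law of $z$ from $\nu$, so that $H(x^0)\le L$. By (12), and (10) with $t=\kappa$, every random vertex $z$ satisfies
$$d\,\mathbb E(a_i(z)-r_i)^2\le2\kappa H(z)+C. \tag{13}$$

*Decay of the fields.* Put $e_n^2=d\max_i\mathbb E(u^n_i-r_i)^2$. If $i$ belongs to block $j$ of sweep $n$, then $u_i^n=a_i(z)$ with
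$$z=\big(x^{n+1}_{[<j]},\,w^n_{[j]},\,x^n_{[>j]}\big).$$
Let $n\ge1$. Conditionally on everything generated before it, coordinate $l$ of $z$ is drawn with field $\theta_l+u^n_l$, $\theta_l$ or $\theta_l+u_l^{n-1}$, according to its block. Apply the chain rule in the order of generation, then convexity of the divergence and (9):
$$2H(z)\le\sum_{l\in[<j]}\mathbb E(u_l^n)^2+\sum_{l\in[>j]}\mathbb E(u_l^{n-1})^2\le\big(\max(e_n,e_{n-1})+2\big)^2.$$
The last step uses Minkowski's inequality and $\|r\|\le2$. For $n=0$, the same argument gives $2H(z)\le2L+(e_0+2)^2$. By (13),
$$e_0\le C\sqrt L,\qquad e_n\le\sqrt\kappa\max(e_n,e_{n-1})+C\quad(n\ge1).$$
Induction yields $e_n\le C+\kappa^{n/2}e_0$. For $n<N$ we have $\kappa^nL>1$, and hence $\mathbb E\|u^n\|^2\le(e_n+2)^2\le C\kappa^nL$.

The chain rule also gives $H(x^{n+1})\le\frac12\mathbb E\|u^n\|^2$. Therefore $H(x^N)\le C$, and for $n<N$,
$$H_n:=\mathrm{KL}\big(\mathrm{law}(x^n,w^n,x^{n+1})\,\big\|\,\nu^{\otimes3}\big)\le H(x^n)+\tfrac12\mathbb E\|u^n\|^2\le C\kappa^nL.$$

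*Summing the errors.* We have
$$R(x^0)-U=R(x^N)+\sum_{n<N}\Gamma_n,\qquad\Gamma_n=R(x^n)-R(x^{n+1})-(u^n)^\top(x^n-x^{n+1}).$$
Apply (12) and Lemma 2 with $\lambda=cL\kappa^{3n/4}\le cK_n$:
$$\mathbb E|\Gamma_n|\le\frac{H_n+\log2}\lambda+\frac{C\lambda}{K_n}\le C\kappa^{n/4}.$$
These bounds have a sum bounded independently of $L$.

For the remaining term, (10) gives $\|a(Y)\|_\psi\le5$ for $Y\sim\nu$. Lemma 1 on the whole cube, together with (3) and Jensen's inequality, gives $\mathbb E_\nu e^{|R|/50}\le4$. Thus $\mathbb E|R(x^N)|\le C$ by (12). This proves the first claim.

For the second claim, choose $L$ with $e^{-L}<\min_x\nu(x)$, so that the exceptional set is empty. Then (6) and Jensen's inequality give
$$1=\sum_x\nu(x)\,\mathbb E_xe^U\ge e^{-C_1}\mathbb E_\nu e^R. \qquad ∎$$

### C.3 Proof of Theorem 3

Set $b_0=\frac12e^{-2C_1-1/2}$. The constants $C_2\ge2$ and $C_3$ will be taken large enough, depending only on $\kappa$.

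*Centering.* The map $T(\theta)=\mathbb E_{\nu_\theta}s$ is $\kappa$-Lipschitz, so it has a fixed point $\theta^\star$. Since $\theta^\star$ is an average of scores, $\|s(\mathbf 1)-\theta^\star\|\le2\sqrt d$. By the bound on averages following (10),
$$\|\theta^{(j)}-\theta^\star\|_\psi\le\kappa\|\theta^{(j+1)}-\theta^\star\|_\psi+\frac2{\sqrt{L\kappa^j}}.$$
Consequently
$$\|\theta-\theta^\star\|_\psi\le3\kappa^{n_0}\sqrt d+\frac2{\sqrt L}\sum_{j\ge0}\kappa^{j/2}\le\frac C{\sqrt L}.$$
The vector $r=T(\theta)-\theta$ has norm at most $2\|\theta-\theta^\star\|$. Hence $\mathbb P(\|r\|>1)\le2e^{-cL}\le M^{-2}$ for $C_3$ large. The centering costs at most
$$1+n_0+\frac L{1-\kappa}\le\frac{\log d}{2\log(1/\kappa)}+CL.$$

For any $\theta$, the caps on flips and trials bound the expected remaining cost by $CM^2L$. The event $\|r\|>1$ thus adds at most $CL$ to the cost and $M^{-2}$ to the error. From now on, fix $\theta$ with $\|r\|\le1$.

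*Law of a trial.* Let $\mathbb P_0$ be the reference law under which $x,y\sim\nu$ are independent and $D_0,D_1$ are conditionally independent copies of $\hat D(x,y)$. Put $D=R(x)-R(y)$.

By (6), the sub-probability law of $(x,y,D_0)$ on the event that step 2 is passed has $\mathbb P_0$-density
$$\mathbb E\big(e^{V'}\min(1,e^{D_0-V'})\mid x,y,D_0\big)=e^{D_0}b.$$
Let $\phi$ be the conditional probability of passing step 3, and let $\bar D=\mathbb E_0([D_1-D_0]\mid x,y,D_0)$. By (4), the density on the event that the trial succeeds is
$$g=e^{D_0}\,b\,\phi\,e^{\bar D-1}\le e^{D_0}.$$
We compare it with $g_*=b_0e^{D-1}$. The measure $g_*\mathbb P_0$ has $x$-marginal proportional to $p$, and its mass is at least $b_0/e$ by Jensen's inequality.

*The good event.* Let $G$ be the event that:

- $x$ and $y$ lie outside the exceptional sets of Lemma 3 for $R$ and $-R$ respectively;
- $|D_0-D|\le1/2$;
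- $\mathbb E_0\big((|D_1-D|-1/2)_+\mid x,y\big)\le1/M$.

On $G$, Jensen's inequality gives
$$b\ge\exp\big(-\mathbb E(|V'-D_0|\mid x,y,D_0)\big)\ge e^{-2C_1-1/2}=2b_0.$$
Markov's inequality for the number of flips then gives $|\phi-b_0/b|\le9.5/(b_0^2M)$. The last two conditions give $|\bar D-(D-D_0)|\le1/M$. Therefore $|g-g_*|\le Cg_*/M$ on $G$.

Lemma 2, with $K=L$ and $\lambda\ge1$ a small enough multiple of $L$, gives
$$\mathbb E_0e^{\lambda(|D_0-D|-1/2)}\le2e^{-cL}.$$
Together with Lemma 3 and Markov's inequality, this shows that $\mathbb P_0(G^c)\le CMe^{-cL}$.

*The complement.* Let $\alpha=2/(1+\kappa)\in(1,2)$. The functions $\pm\alpha R$ are $\alpha\kappa$-admissible and $\alpha\kappa<1$, so Lemma 3 gives $\mathbb E_0e^{\alpha D}\le C$. For $\alpha'=(1+\alpha)/2$ and $L$ large enough, Hölder's inequality and Lemma 2 give $\mathbb E_0e^{\alpha'D_0}\le C$. By Hölder's inequality again, for $C_3$ large,
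$$\mathbb E_0\big((e^D+e^{D_0})\mathbf 1_{G^c}\big)\le C\,\mathbb P_0(G^c)^{1-1/\alpha'}\le\frac1M. \tag{14}$$
We conclude that $\mathbb E_0|g-g_*|\le C/M$.

*Error and cost.* For $C_2$ large, a trial succeeds with probability at least $b_0/3$, and its output given success is within total variation $C/M$ of $p$. All $M$ trials fail with probability at most $(1-b_0/3)^M\le C/M$. The total error is thus at most $C/M\le\varepsilon$.

The expected number of trials is at most $3/b_0$. In one trial, steps 1, 2 and 4 cost at most $CL$ on average, and so does step 3 on $G$. By (14), step 3 is reached outside $G$ with probability at most $1/M$, and it then costs at most $CML$. By Wald's identity, all trials together cost at most $CL$ on average. Since $L=O_\kappa(\log(2/\varepsilon))$, the theorem follows. For the Wasserstein statement, replace $\varepsilon$ by $\varepsilon/d$. ∎

## D Proofs for Section 4

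Let $\xi\in\mathcal X$ and $q(x)=\xi^\top x/d$. Let $\varphi:\mathbb R\to\mathbb R$ be $\kappa$-Lipschitz, with primitive $\Phi$ vanishing at $0$, and consider
$$p(x)\propto\exp\big(d\,\Phi(q(x))\big). \tag{15}$$
Then $\xi_is_i(x)$ is the average of $\varphi$ over the interval of length $2/d$ centered at $q(x)-\xi_ix_i/d$. So $p$ satisfies (1), and $s(x)$ depends on $\varphi$ only through its values within distance $2/d$ of $q(x)$.

### D.1 Proof of Theorem 4

*The targets.* Take $\xi=\mathbf 1$, $\rho=\kappa/(11B)$ and $r_j=\rho^j/2$. For large $d$, let $n$ be the largest integer with $r_n\ge(\log d)/\sqrt d$. Then $n\sim\log d/(2\log(1/\rho))$ and $r_n\ge2/d$.

Draw independent uniform digits $\omega_1,\dots,\omega_n\in\{1,\dots,B\}$. Set $c_0=0$, $c_j=c_{j-1}+4\omega_jr_j$ and $\vartheta_j=\operatorname{artanh}c_j$. Since $(4B+1)\rho\le1/2$, the interval $I_j=[c_j-r_j,c_j+r_j]$ lies in the middle half of $I_{j-1}$. In particular $|c_j|\le1/2$. With $\chi(t)=\min(1,(2-2|t|)_+)$, define
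$$\varphi(t)=\sum_{j=1}^n(\vartheta_j-\vartheta_{j-1})\,\chi\Big(\frac{t-c_{j-1}}{r_{j-1}}\Big).$$
The terms have nonzero slopes on disjoint sets, and each slope is at most $\frac43\cdot4Br_j\cdot2/r_{j-1}\le\kappa$ in absolute value. So $\varphi$ is $\kappa$-Lipschitz, and $\varphi(c_n)=\vartheta_n$.

Let $\tilde I_j=(c_j-2r_j,c_j+2r_j)$. These intervals are nested. Given the earlier digits, the $B$ possible choices of $\tilde I_j$ are disjoint. If $q(x)\notin\tilde I_j$, then $s(x)$ is determined by $\omega_1,\dots,\omega_j$.

*Location of a sample.* Under $\nu=\nu_{\vartheta_n\mathbf 1}$, we have $\mathbb E_\nu|q-c_n|\le d^{-1/2}$. Also $|s_i-\vartheta_n|\le\kappa(|q-c_n|+2/d)$. By (8), $\mathcal W(p,\nu)=O_\kappa(\sqrt d)$. Since $q$ is $(2/d)$-Lipschitz, $\mathbb E_p|q-c_n|=O_\kappa(d^{-1/2})$.

By Markov's inequality, an output with total variation error $\varepsilon$ has $q\in\tilde I_n$ with probability at least $1-\varepsilon-o(1)$. An output with Wasserstein error at most $\sqrt d$ has this property with probability $1-o(1)$.

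*Counting evaluations.* At an evaluation at $x$, reveal new digits in order, until a newly revealed index $j$ has $q(x)\notin\tilde I_j$ or no digits remain. The revealed digits determine the answer, and the others remain independent and uniform.

After each new digit, the process continues with probability at most $1/B$. One evaluation therefore reveals at most $B/(B-1)$ digits in conditional expectation. Treat the output as one more evaluation. If it has $q\in\tilde I_n$, all $n$ digits end up revealed. If $\mathcal N$ is the number of evaluations, then
$$n\,\mathbb P\big(q(\text{output})\in\tilde I_n\big)\le\frac B{B-1}(\mathbb E\mathcal N+1).$$
Both statements follow. ∎

### D.2 Proof of Theorem 5

Take $\varphi(t)=\kappa(t-\tau)_+$, so that $\Phi(t)=\frac\kappa2(t-\tau)_+^2$. Let $I(m)=m^2/2+O(m^4)$ be the divergence of a sign with mean $m$ from a uniform sign. Since $\kappa>1$, we can fix a small $m>0$, and then $\tau\in(0,m/2)$, such that $\Phi(m)-I(m)>\Phi(2\tau)$.

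Apply (12) to the product distribution with mean $m\xi$. By convexity of $\Phi$,
$$\mathbb E_{\rm unif}\,e^{d\Phi(q)}\ge e^{d(\Phi(m)-I(m))}.$$
Hence $p(q\le2\tau)\to0$. On the other hand, for $d\ge4/\tau$, the score vanishes wherever $q\le\tau/2$.

Draw $\xi$ uniformly, and run the algorithm with all answers equal to zero, for at most $e^{\tau^2d/16}$ evaluations. The points it queries, and its output if there is one, are independent of $\xi$. By Hoeffding's inequality, each has $q>\tau/2$ with probability at most $e^{-\tau^2d/8}$. With probability $1-o(1)$ none of them does, and this run then agrees with the true run.

If the expected cost is at most $e^{\tau^2d/32}$, Markov's inequality shows that the true run finishes within this budget with probability $1-o(1)$. So, for some $\xi$, the output has $q\le\tau/2$ with probability $1-o(1)$. Its total variation error is $1-o(1)$, and its Wasserstein error is at least $(1-o(1))\,3\tau d/4$. Take $c=\tau^2/32$. ∎

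### D.3 Proof of Theorem 6

We may assume $\kappa d\ge16$. Put $w=(\kappa d)^{-1/2}\ge2/d$. Choose $\lfloor1/(4w)\rfloor$ centers $c$ such that the intervals $(c-2w,c+2w)$ are disjoint and contained in $[0,1]$.

For each center $c$ and each $\xi$, consider (15) with $\varphi(t)=-\kappa(w-|t-c|)_+$. The exponent $d\Phi(q)$ lies in $[-1,0]$, equals $0$ when $q\le0$, and equals $-1$ at $\xi$. Thus
$$p(\xi)\le2^{-d}\frac{2e^{-1}}{1+e^{-1}}<0.6\cdot2^{-d}.$$
The score of this target is zero whenever $|q(x)-c|\ge2w$.

Run an exact algorithm on the uniform target. Every run that makes no evaluation with $|q(x)-c|<2w$ is also a run on the target above. Exactness on both targets therefore gives
$$\mathbb P_{\rm unif}\big(\text{output}=\xi,\ \text{and some evaluation has }|q(x)-c|<2w\big)\ge0.4\cdot2^{-d}.$$
For fixed $\xi$, different centers require different evaluations. Summing over $c$ and $\xi$ shows that the expected number of evaluations is at least $0.4\lfloor1/(4w)\rfloor$. ∎
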